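# The Cost of an Unknown Rank in Estimation of a Singular Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a $p$-variate normal distribution is estimated under quadratic loss weighted by the Moore–Penrose inverse of the covariance matrix. The sample covariance matrix has $n$ degrees of freedom, $3\le n<p$, and the population rank $r$ is unknown. We show that an estimator which is minimax for nonsingular covariance matrices can reduce the risk at rank $r<p$ by at most $\Psi+1$, where
$$\Psi=\frac{4nr(p-r)}{(p+n)^2-4nr}\quad\text{if }2r<p+n,\qquad \Psi=n\quad\text{otherwise}.$$
The bound holds at every parameter under which the estimator is almost surely continuous. For $r\ge n$ it also holds, without continuity, for almost every support of the distribution. Ridge-type James–Stein estimators that are minimax at every rank attain $\Psi$ to within $20p/(p-n)$ at any prescribed parameter. If $p/n$ is bounded away from one, a single estimator attains $\Psi$ to within a constant for all ranks at once, at zero mean and covariance matrices proportional to orthogonal projections.

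*AMS 2020 subject classifications:* Primary 62C20; secondary 62H12, 62J07.

*Key words and phrases:* Adaptation, James–Stein estimator, minimaxity, Moore–Penrose inverse, ridge estimator, risk lower bound, singular normal distribution.

## 1 Introduction

Shrinkage estimators of a singular normal mean are tuned to the rank of the covariance matrix. Once that rank reaches the number of degrees of freedom, the rank of the sample covariance matrix no longer reveals it. This paper determines how much risk reduction remains possible when an estimator has to be minimax whatever the rank may be.

For a nonsingular covariance matrix whose dimension exceeds the degrees of freedom, Chételat and Wells (2012) extended the estimators of James and Stein (1961) and Baranchik (1970) by means of the Moore–Penrose inverse. Foroushani and Nkurunziza (2023) revised an integrability step in their proof. Tsukuma and Kubokawa (2015) treated singular covariance matrices of a given rank. Bodnar, Okhrin and Parolya (2019) studied asymptotically optimal linear shrinkage when the population eigenvalues are bounded away from zero. We know of no earlier bound on what can be gained when the rank is unknown.

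The observations are
$$X=\theta+BZ_0,\qquad Y=(Y_1,\dots,Y_n)=BZ, \tag{1.1}$$
where the $r$-vector $Z_0$ and the $r\times n$ matrix $Z$ have independent standard normal entries, and $B$ is a $p\times r$ matrix of rank $r$. All of $\theta$, $B$ and $r$ are unknown. Put $\Sigma=BB^t$ and $S=YY^t$. Throughout,
$$p>n\ge3,\qquad k=\min(n,r),\qquad m=(p+n)/2 .$$
An estimator is a Borel function $\delta(X,Y)$, and its loss is $(\delta-\theta)^t\Sigma^+(\delta-\theta)$. At rank $r$, the estimator $X$ is minimax with constant risk $r$. We define the *saving* of $\delta$ by
$$\Delta(\delta;\theta,\Sigma)=r-E[(\delta-\theta)^t\Sigma^+(\delta-\theta)].$$
Thus $\delta$ is *minimax at rank $r$* if $\Delta\ge0$ for all parameters of that rank. We call $\Sigma$ *isotropic* if $\Sigma=\sigma^2\Pi$ for an orthogonal projection $\Pi$.

Tsukuma and Kubokawa (2015) studied the class
$$\delta^\phi=X-\frac{\phi(X^tS^+X)}{X^tS^+X}\,SS^+X . \tag{1.2}$$
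For $k\ge3$, the James–Stein choice $\phi=(k-2)/(|n-r|+3)$ saves
$$(k-2)\,\frac{|n-r|+1}{|n-r|+3} \tag{1.3}$$
at $\theta=0$ and isotropic $\Sigma$. This is close to $k$ when $k$ and $|n-r|$ are large, and it does not involve $p$.

With an unknown rank, the relevant quantity is instead
$$\Psi=\begin{cases}\dfrac{nr(p-r)}{m^2-nr},& r<m,\\[2mm] n,& r\ge m.\end{cases} \tag{1.4}$$
Fix any parameter of rank $r<p$, and consider all estimators that are minimax at every rank and almost surely continuous under that parameter. Our main result is that
$$\Psi-\frac{20p}{p-n}\ \le\ \sup_\delta\Delta(\delta;\theta,\Sigma)\ \le\ \Psi+1 . \tag{1.5}$$
For $r<m$ we have
$$n-\Psi=\frac{n(m-r)^2}{m^2-nr},\qquad r-\Psi=\frac{r(m-n)^2}{m^2-nr}.$$
Hence $\Psi\le k$, with equality exactly when $2r\ge p+n$. Below this threshold a fraction of the saving is necessarily lost, and for $p$ much larger than $n$ and $r$ only about $4nr/p$ is left.

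The class (1.2) can fall far short of (1.5). At $r=n$ and $\theta=0$, its members with continuous $\phi$ that are minimax at rank $p$ save at most $4n/(p-n)$, whereas $\Psi=4n^2/(p+3n)$. For $p=2n$, these numbers are $4$ and $4n/5$.

Section 2 proves the upper bounds from an inequality that links rank $r$ to rank $p$. Section 3 derives an unbiased risk estimator for a ridge-type class and completes the proof of (1.5). Section 4 gives one estimator that serves all ranks. Section 5 discusses the assumptions and an extension.

## 2 Limits on Risk Reduction

### 2.1 An inequality between ranks

The *support* of $(\theta,\Sigma)$ is the affine subspace $\mathcal A=\theta+\operatorname{range}\Sigma$. Parameters with the same support give mutually absolutely continuous laws of $(X,Y)$. We say that $\delta$ is *a.s. continuous at $\mathcal A$* if its discontinuity points, as a function on $\mathbb R^{p\times(n+1)}$, form a null set under these laws.

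After a permutation of coordinates, every $r$-dimensional support is a graph
$$\mathcal A_\Gamma=\{(y_1,y_2):y_2=\Gamma\tilde y_1\},\qquad \tilde y_1=(1,y_1^t)^t,\quad \Gamma\in\mathbb R^{(p-r)\times(r+1)}.$$
"Almost every support" refers to Lebesgue measure on $\Gamma$ in each of these finitely many charts.

**Theorem 2.1** *Let $\delta$ be minimax at rank $p$, and let $r<p$. Consider the assertion that, for every parameter with the $r$-dimensional support $\mathcal A$,*
$$\delta-X\in\operatorname{range}S\ \text{ a.s.},\qquad \Delta(\delta;\theta,\Sigma)\ge(p-r)\,E[(\delta-X)^tS^+(\delta-X)]. \tag{2.1}$$

(i) *The assertion holds if $\delta$ is a.s. continuous at $\mathcal A$.*

(ii) *If $r\ge n$, it holds for almost every $\mathcal A$, with no continuity assumption.*

**Proof.** Use superscripts $(1)$ and $(2)$ for the first $r$ and the last $p-r$ rows of the data. The parameters with support $\mathcal A_\Gamma$ are indexed by the mean $\xi$ and the positive definite covariance matrix $\Omega$ of $X^{(1)}$. Under them,
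$$(X^{(2)},Y^{(2)})=\Gamma D,\qquad D=\begin{pmatrix}1&0\\X^{(1)}&Y^{(1)}\end{pmatrix}.$$
Regard $\delta=(\delta_1,\delta_2)$ as a function of $D$ and $(X^{(2)},Y^{(2)})$.

Replace $\Gamma D$ by $\Gamma D+\varepsilon N_1$, where $N_1$ is an independent standard normal matrix. The result is an instance of (1.1) with rank $p$, and its loss is
$$L_1(\delta_1)+\varepsilon^{-2}\|\delta_2-\Gamma\tilde\delta_1\|^2,\qquad L_1(y_1)=(y_1-\xi)^t\Omega^{-1}(y_1-\xi). \tag{2.2}$$
By assumption, (2.2) has expectation at most $p$.

Now let $\Gamma=\Gamma_0+\nu N_0$, with $N_0$ another independent standard normal matrix. Given the data, each row of $\Gamma$ has covariance matrix $(\nu^{-2}I+\varepsilon^{-2}DD^t)^{-1}$. The conditional mean of the second term in (2.2) is therefore at least
$$(p-r)\,\tilde\delta_1^t(\varepsilon^2\nu^{-2}I+DD^t)^{-1}\tilde\delta_1 .$$
For $\eta>0$, define the nonnegative continuous function
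$$\Phi_\eta(y,D,\Gamma)=L_1(y_1)+(p-r)\,\tilde y_1^t(\eta I+DD^t)^{-1}\tilde y_1+\eta^{-1}\|y_2-\Gamma\tilde y_1\|^2 .$$
Whenever $\varepsilon^2\le\eta\nu^2$, it follows that
$$E\,\Phi_\eta\big(\delta(D,\Gamma D+\varepsilon N_1),D,\Gamma\big)\le p+p\varepsilon^2/\eta . \tag{2.3}$$

As $\eta\downarrow0$, $\Phi_\eta$ increases to a limit $\Phi_0$. For nonrandom $\Gamma$, put
$$\rho(\Gamma;\xi,\Omega)=E\,\Phi_0\big(\delta(D,\Gamma D),D,\Gamma\big).$$
We claim that $\rho\le p$ implies (2.1). Indeed, $\Phi_0$ is finite only if $\delta\in\mathcal A_\Gamma$ and $\tilde\delta_1\in\operatorname{range}D$. These two conditions say that $\delta=X-Yb$ for some $b$. For the shortest such $b$,
$$\Phi_0=L_1(\delta_1)+(p-r)(1+\|b\|^2),\qquad \|b\|^2=(\delta-X)^tS^+(\delta-X).$$
On $\mathcal A_\Gamma$, $L_1$ coincides with the rank-$r$ loss, which proves the claim.

For (i), take $\varepsilon=\nu^2\to0$ in (2.3) and apply Fatou's lemma. Letting $\eta\downarrow0$ then gives $\rho(\Gamma_0;\xi,\Omega)\le p$.

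For (ii), keep $\nu$ fixed. Since $r\ge n$, the matrix $D$ has full column rank, so $\Gamma D$ has a Lebesgue density given $D$. Translates of a measurable function converge to it locally in measure. Hence $\delta(D,\Gamma D+\varepsilon N_1)\to\delta(D,\Gamma D)$ in probability as $\varepsilon\to0$. Fatou's lemma and monotone convergence give
$$E\,\rho(\Gamma_0+\nu N_0;\xi,\Omega)\le p\qquad\text{for all }\Gamma_0\text{ and }\nu>0 .$$
Letting $\nu\to0$, the Lebesgue differentiation theorem yields $\rho(\Gamma;\xi,\Omega)\le p$ for almost every $\Gamma$. One null set serves a countable dense set of $(\xi,\Omega)$. Finally, $\rho$ is lower semicontinuous in $(\xi,\Omega)$, by Fatou's lemma applied to the integral against the normal density. The same null set therefore serves all $(\xi,\Omega)$. □

### 2.2 The largest possible saving

To cover nonzero signal strengths as well, define for $\tau\ge0$
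$$\Delta_\tau(\delta;\theta,\Sigma)=E\,\Delta(\delta;\theta+B\zeta,\Sigma),\qquad \zeta\sim\mathcal N_r(0,\tau I).$$
Thus $\Delta_0=\Delta$. Maximizing $\Delta_\tau$ subject to minimaxity is a restricted Bayes problem in the sense of Hodges and Lehmann (1952).

**Theorem 2.2** *Let $\delta$ be minimax at rank $p$, let $r<p$, and let $\mathcal A$ be a support for which (2.1) holds. Then, for every parameter with support $\mathcal A$ and every $\tau\ge0$,*
$$(1+\tau)\,\Delta_\tau(\delta;\theta,\Sigma)\le\min\Big\{n,\ \frac n{n-1}\Psi\Big\}\le\Psi+1 .$$

Put $W=Z^tZ$. For $\lambda>0$, the function
$$\varphi_\lambda(x)=(n-x)(r-x)-\lambda x$$
decreases on $[0,k]$ and has one zero $x_\lambda$ there. The equation $\varphi_\lambda=0$ is a form of the Marchenko–Pastur equation, and the usual leave-one-out argument gives a finite-sample comparison.

**Lemma 2.1** *For $\lambda>0$, $\ \bar d(\lambda):=E\operatorname{tr}W(W+\lambda I)^{-1}\le n\,x_\lambda/(n-1)$.*

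**Proof.** Let $z_1,\dots,z_n$ be the columns of $Z$, and put $M=\sum_{j<n}z_jz_j^t$ and $q=z_n^t(M+\lambda I)^{-1}z_n$. By symmetry and the Sherman–Morrison formula,
$$h:=\bar d(\lambda)/n=E[z_n^t(ZZ^t+\lambda I)^{-1}z_n]=E[q/(1+q)].$$
Since $M\le ZZ^t$, we have $E[z_j^t(M+\lambda I)^{-1}z_j]\ge h$ for $j<n$. Hence
$$\lambda Eq=r-E\operatorname{tr}M(M+\lambda I)^{-1}\le r-(n-1)h .$$
Jensen's inequality gives $h\le(1-h)Eq$. For $x=(n-1)h\le k$, we obtain $\lambda x\le(n-1-x)(r-x)$. Thus $\varphi_\lambda(x)\ge0$, so $x\le x_\lambda$. □

**Proof of Theorem 2.2.** Write $\delta=X-Yb$ with the shortest $b$. The loss is $\|Z_0-Zb\|^2$, so
$$\Delta_\tau=E[2Z_0^tZb-b^tWb]. \tag{2.4}$$
Both terms are integrable, because (2.1) bounds the risk by $r$.

The vector $b$ is a function of $Z$ and $U=\zeta+Z_0$, and $E[Z_0\mid U,Z]=U/(1+\tau)$. Completing the square gives, for $\lambda>0$,
$$\Delta_\tau-\lambda E\|b\|^2\le\frac{E[U^tZ(W+\lambda I)^{-1}Z^tU]}{(1+\tau)^2}=\frac{\bar d(\lambda)}{1+\tau}.$$
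By (2.1), $E\|b\|^2\le\Delta_\tau/(p-r)$. Therefore
$$\Big(1-\frac\lambda{p-r}\Big)(1+\tau)\Delta_\tau\le\bar d(\lambda). \tag{2.5}$$
Letting $\lambda\downarrow0$ gives the bound $n$.

For $r<m$, put
$$\lambda_*=\frac{(m-n)(m-r)}m,\qquad d_*=\frac{nr}m<k. \tag{2.6}$$
Direct calculation shows that
$$\varphi_{\lambda_*}(d_*)=0,\qquad p-r-\lambda_*=m-d_*,\qquad \Psi=\frac{(p-r)d_*}{m-d_*}. \tag{2.7}$$
Taking $\lambda=\lambda_*$ in (2.5) and using Lemma 2.1 gives the bound $n\Psi/(n-1)$. The last inequality of the theorem follows by treating $\Psi\le n-1$ and $\Psi>n-1$ separately. □

### 2.3 The Moore–Penrose class

Theorem 2.1 restricts the class (1.2) much more severely.

**Proposition 2.1** *Suppose that $\phi$ is continuous on $(0,\infty)$ and that $\delta^\phi$ is minimax at rank $p$. Then $\Delta(\delta^\phi;0,\Sigma)\le4n/(p-n)$ for every $\Sigma$ of rank $n$.*

**Proof.** The estimator is continuous wherever $Y$ has rank $n$ and $Y^tX\ne0$, so (2.1) applies. At the given parameter, $\delta^\phi=(1-\psi)X$ for a scalar statistic $\psi$. Also $X^tS^+X=U/T$, where $U=\|Z_0\|^2\sim\chi^2_n$ and $T\sim\chi^2_1$ are independent. Hence $\Delta=E[(2\psi-\psi^2)U]$, and (2.1) gives
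$$\Delta\le2\Delta-(p-n)E[\psi^2U/T]\le E\big[U\{4\psi-(p-n)\psi^2/T\}\big]\le\frac{4E[UT]}{p-n}=\frac{4n}{p-n}.\qquad\square$$

## 3 Ridge-Type Estimators That Are Minimax at Every Rank

The square in the proof of Theorem 2.2 is completed by a ridge regression coefficient, which suggests the following class. Let $G=Y^tY$ have eigenvalues $\ell_1\ge\dots\ge\ell_n\ge0$ and orthonormal eigenvectors $o_1,\dots,o_n$. For nonnegative functions $\lambda$ and $a$ of the eigenvalues with $\ell_n+\lambda>0$, define
$$\delta=X-\frac aF\,Y\beta,\qquad K=(G+\lambda I)^{-1},\quad \beta=KY^tX,\quad F=\|\beta\|^2. \tag{3.1}$$
We set $\delta=X$ when $Y^tX=0$.

For $\lambda>0$, $Y\beta=S(S+\lambda I)^{-1}X$ and $F=X^tS(S+\lambda I)^{-2}X$. For $\lambda=0$ and constant $a$, (3.1) is the James–Stein member of (1.2). Dividing a linear shrinkage direction by a matching quadratic form is an idea from the known-covariance problem; see Berger (1976) and Tan (2015). Yuasa and Kubokawa (2019) used ridge inverses in minimax estimation of a mean matrix.

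Write
$$H=GK,\quad d=\operatorname{tr}H,\quad f=\operatorname{tr}HK,\quad h_i=\frac{\ell_i}{\ell_i+\lambda},\quad u=\frac{\beta}{\|\beta\|},\quad w=u^tHu .$$
With $\partial_i=\ell_i\,\partial/\partial\ell_i$, let
$$P=\sum_{i\le k}(\partial_i\lambda)\,o_io_i^t,\qquad Q=\sum_{i\le k}(\partial_ia)\,o_io_i^t,\qquad v=u^tP(I-2uu^t)Ku .$$
Matrix norms are operator norms. Note that $0\le w\le1$ and $|v|\le\|P\|\|K\|$.

**Theorem 3.1** *Fix a rank $r\ge3$. Suppose that $\lambda$ and $a$ are locally Lipschitz in the $k$ positive eigenvalues, that $a$, $\|Q\|$ and $\|P\|\|K\|$ are essentially bounded, and that $h_3$ is bounded away from zero on $\{a>0\}$. Then the saving of (3.1) is*
$$\Delta=E\Big[\frac aF\Big\{2(d-2w)-a(r+n-2d-3+6w-4v)-4u^tQu\Big\}\Big]. \tag{3.2}$$

For $\lambda=0$ and constant $a$, the braces reduce to $2(n-2)-a(r-n+3)$, in agreement with Chételat and Wells (2012) and Tsukuma and Kubokawa (2015).

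A convenient choice holds $\operatorname{tr}H$ constant. Fix a real number $d\in(2,n)$. If $\operatorname{rank}Y>d$, let $\delta_d$ be (3.1) with $\lambda>0$ and $a$ given by
$$\sum_{i=1}^n\frac{\ell_i}{\ell_i+\lambda}=d,\qquad a=\frac{2(d-2)}{p+n-2d+7}. \tag{3.3}$$
If $\operatorname{rank}Y\le d$, let $\delta_d=X$.

**Theorem 3.2** *The estimator $\delta_d$ is minimax at every rank. If $\Sigma$ is isotropic of rank $r>d$ and $\Sigma\theta=0$, then for all $\tau\ge0$,*
$$(1+\tau)\,\Delta_\tau(\delta_d;\theta,\Sigma)\ge(p-r)\,a^2\,\frac{nr-d^2-3d}{d^2}. \tag{3.4}$$

**Corollary 3.1** *Fix any $(\theta,\Sigma)$ of rank $r<p$ and any $\tau\ge0$. Then*
$$\Psi-\frac{20p}{p-n}\le\sup_\delta\,(1+\tau)\Delta_\tau(\delta;\theta,\Sigma)\le\Psi+1,$$
*where the supremum is over the estimators that are minimax at every rank and a.s. continuous at the support of $(\theta,\Sigma)$.*

The proofs use the identity of Stein (1981) and the following version of the Wishart identity of Stein and Haff (see Haff, 1979). For a symmetric $n\times n$ matrix $A$, let $\nabla_A$ denote the derivative at $t=0$ along $(X,Ye^{tA})$. Let $e_i$ be the coordinate vectors, and put $A_{ij}=(e_ie_j^t+e_je_i^t)/2$.

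**Lemma 3.1** *Let $\Xi(X,Y)$ be a bounded symmetric $n\times n$ matrix function. Suppose that it is locally Lipschitz in $(Z_0,Z)$ where $Z$ has full rank and $Y^tX\neq0$, and that each $\nabla_A\Xi$ is essentially bounded. Then*
$$E\operatorname{tr}W\Xi=E\Big[r\operatorname{tr}\Xi+\sum_{i,j}\nabla_{A_{ij}}\Xi_{ij}\Big].$$
*In particular, for $\Xi=bb^t$,*
$$E[b^tWb]=E\Big[r\|b\|^2+\sum_ie_i^t\nabla_{be_i^t+e_ib^t}\,b\Big], \tag{3.5}$$
*where the subscript is held fixed during differentiation.*

**Proof.** For an entry $\psi$ of $\Xi$, a change of variables gives
$$E\,\psi(X,Ye^{tA})=E\big[\psi(X,Y)\exp\{-rt\operatorname{tr}A+\tfrac12\operatorname{tr}W(I-e^{-2tA})\}\big].$$
Differentiating at zero by dominated convergence yields $E\nabla_A\psi=E[\psi(\operatorname{tr}WA-r\operatorname{tr}A)]$. Take $\psi=\Xi_{ij}$ and $A=A_{ij}$, and sum. □

**Proof of Theorem 3.1.** The positive eigenvalues have a joint density, so $\lambda$ and $a$ are almost surely differentiable. Since $\nabla_AG=AG+GA$, we have
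$$\nabla_A\lambda=2\operatorname{tr}PA,\qquad \nabla_Aa=2\operatorname{tr}QA .$$
Differentiating $(G+\lambda I)\beta=Y^tX$ and using $\lambda K=I-H$ gives
$$\nabla_A\beta=(I-2H)A\beta-2(\operatorname{tr}PA)K\beta . \tag{3.6}$$
For $b=a\beta/F$,
$$\nabla_Ab=\frac aF(I-2uu^t)\nabla_A\beta+\frac{2\operatorname{tr}QA}F\,\beta .$$
When $A=be_i^t+e_ib^t$, we have $A\beta=a(I+uu^t)e_i$, $\operatorname{tr}PA=2e_i^tPb$ and $\operatorname{tr}QA=2e_i^tQb$. Moreover,
$$\operatorname{tr}\{(I-2uu^t)(I-2H)(I+uu^t)\}=n-2d-3+6w .$$
Thus (3.5), whose use is justified below, becomes
$$E[b^tWb]=E\Big[\frac{a^2}F(r+n-2d-3+6w-4v)+\frac{4a}Fu^tQu\Big]. \tag{3.7}$$
The derivative of $\beta$ along $X+tY_j$ is $He_j$. Stein's identity for $Z_0$ therefore gives
$$E[Z_0^tZb]=E\Big[\frac aF\operatorname{tr}\{(I-2uu^t)H\}\Big]=E\Big[\frac aF(d-2w)\Big]. \tag{3.8}$$
Substituting (3.7) and (3.8) in (2.4) yields (3.2).

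To justify both identities, first replace $b$ by $b_\varepsilon=a\beta/(F+\varepsilon)$. By (3.6), $b_\varepsilon$ and $\nabla_Ab_\varepsilon$ are bounded by a constant times $1_{\{a>0\}}(F+\varepsilon)^{-1/2}$. Here we use that $Q=0$ almost everywhere on $\{a=0\}$. The derivative of $b_\varepsilon$ along $X+tY_j$ is bounded by a constant times $1_{\{a>0\}}(F+\varepsilon)^{-1}$. Both identities thus apply to $b_\varepsilon$, and we may let $\varepsilon\to0$ provided that
$$E[1_{\{a>0\}}(1+\|W\|)/F]<\infty .$$
Put $x_i=X^tYo_i/\sqrt{\ell_i}$. Then
$$F=\sum_{i\le k}h_i^2x_i^2/\ell_i\ge h_3^2(x_1^2+x_2^2+x_3^2)/\ell_1 .$$
Given $Y$, the vector $(x_1,x_2,x_3)$ is normal, and its covariance eigenvalues are at least the smallest positive eigenvalue of $\Sigma$. Hence $E[1/F\mid Y]$ is at most a constant times $\ell_1$ on $\{a>0\}$, which suffices. □

**Proof of Theorem 3.2.** There is nothing to prove for $r\le d$, so let $r>d$. Put $J=I-H$. Implicit differentiation of (3.3) gives $P=\lambda HJ/\operatorname{tr}HJ$, so $\|P\|\|K\|\le1$. Also $Q=0$ and $h_3\ge(d-2)/n$. By Theorem 3.1,
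$$\Delta\ge a\{2(d-2)-a(r+n-2d+7)\}E[1/F]=(p-r)a^2E[1/F]\ge0 . \tag{3.9}$$
This proves minimaxity.

For (3.4), scale equivariance allows us to take $B^tB=I$. Then $G=W$ and $\beta=KZ^t(\zeta+Z_0)$. Averaging over $\zeta$ divides $E[1/F]$ by $1+\tau$, so we may take $\tau=0$. Since $Z^tZ_0=(W+\lambda I)\beta$, (3.8) gives
$$d\,E[1/F]\ge E[(d-2w)/F]=E[u^tWu]+E\lambda . \tag{3.10}$$

Apply (3.5) to $b=u$, for which $\nabla_Au=F^{-1/2}(I-uu^t)\nabla_A\beta$ is bounded. This gives
$$E[u^tWu]=E[r+n-2d-1+2w-4u^tP(I-uu^t)Ku]\ge r+n-2d-2 .$$
For the inequality, note that $P/\lambda$ and $\lambda K$ have spectra in $[0,1]$. Any symmetric matrix $M$ with this property satisfies $\|(I-uu^t)Mu\|\le\|M-I/2\|\le1/2$.

Next apply Lemma 3.1 to $\Xi=J=\lambda K$, for which
$$\nabla_AJ=-JAH-HAJ+2(\operatorname{tr}PA)HK .$$
Using $\operatorname{tr}HJ=\lambda f$, we obtain
$$E[\lambda d]=E[(r-d)(n-d)-\lambda f+2\operatorname{tr}PHK]. \tag{3.11}$$
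Here $\lambda f\le d$ and $\operatorname{tr}PHK\ge0$, so $E\lambda\ge(r-d)(n-d)/d-1$.

Inserting both bounds in (3.10) gives $E[1/F]\ge(nr-d^2-3d)/d^2$. Together with (3.9), this proves (3.4). □

**Proof of Corollary 3.1.** The upper bound follows from Theorems 2.1 and 2.2. For the lower bound, first let $\theta=0$ and let $\Sigma=\Pi$ be an orthogonal projection.

Suppose that $r<m$. Since $2d_*\le n+r$, (2.7) gives $\Psi\le2d_*$. If $d_*\le2$, the estimator $X$ suffices. Otherwise take $\delta_d$ with $d=d_*$. It is continuous wherever $\operatorname{rank}Y>d$ and $Y^tX\ne0$. For $m-d\ge3$, (3.4) gives
$$(1+\tau)\Delta_\tau\ge\frac{(p-r)(d-2)^2(m-d-3)}{d\,(m-d+7/2)^2}\ge\Psi\Big(1-\frac4d-\frac{10}{m-d}\Big).$$
For $m-d<3$ the last expression is negative, so it is still a lower bound. It is at least $\Psi-8-20n/(p-n)$, and hence at least $\Psi-20p/(p-n)$.

Suppose that $r\ge m$. Use (3.1) with $\lambda=0$ and $a=(n-2)/(r-n+3)$ when $\operatorname{rank}Y=n$, and use $X$ otherwise. This estimator is a.s. continuous at rank $r$. Since $a\le2(n-2)/(p-n+3)$, it is minimax at every rank by (3.2). The statistic $F/(1+\tau)$ is a ratio of independent $\chi^2_n$ and $\chi^2_{r-n+1}$ variables. Hence $(1+\tau)\Delta_\tau$ equals (1.3), which is at least $n-2-4n/(p-n)$.

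For a general parameter, write $\Sigma=M\Pi M^t$ with $M$ nonsingular, and use
$$\theta+M\,\delta\big(M^{-1}(X-\theta),M^{-1}Y\big).$$
All the estimators above have the form $X-Yb$, and their loss $\|Z_0-Zb\|^2$ is unaffected by this affine change of coordinates. □

## 4 One Estimator for All Ranks

The estimators in Corollary 3.1 are minimax at every rank but are tuned to one. We now choose the tuning from the data. Put
$$c=\frac{m-n}m,\qquad g=(\sqrt m-\sqrt n)^2,\qquad \gamma=\frac mg>1,$$
and note that $m-n\ge c(m-n)\ge g$. Define
$$T=\sum_{i=1}^n\ell_i,\qquad V=\sum_{i=1}^n(\ell_i-T/n)^2,\qquad \hat r=\min\{p,T^2/V\},\qquad s=\frac T{n\hat r}.$$
The ratio $V/T^2$ is a sphericity statistic of the type of John (1971). For isotropic $\Sigma$, the statistics $\hat r$ and $s$ estimate $r$ and $\sigma^2$.

Let $\delta^{AD}$ be (3.1) with
$$\lambda=\max\{0,\ cs(m-\hat r),\ gs/4-\ell_n\},\qquad a=\chi\,d/\kappa, \tag{4.1}$$
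where $d=\operatorname{tr}H$ is now random and
$$\kappa=\max\{m-d,\ \hat r-n\},\qquad \chi=\max\{0,\ 1-202\gamma^3\ell_1/T\}.$$
This estimator is scale and orthogonally equivariant, and it is continuous wherever $Y^tX\ne0$.

**Theorem 4.1** (i) *The estimator $\delta^{AD}$ is minimax at every rank.*

(ii) *For each $\eta>0$ there is a constant $C_\eta$ such that, if $p\ge(1+\eta)n$, then*
$$\Delta(\delta^{AD};\theta,\Sigma)\ge\frac{(1-C_\eta/k)\,\Psi}{1+\theta^t\Sigma^+\theta/r}$$
*for every $r\le p$, every isotropic $\Sigma$ of rank $r$ and every $\theta$.*

In the setting of (ii) with $\Sigma\theta=0$, Jensen's inequality and $\Psi\le k$ give $(1+\tau)\Delta_\tau\ge\Psi-C_\eta$. For these parameters, one estimator thus comes within a constant of the bound in Theorem 2.2 for all ranks, supports, scales and values of $\tau$.

The proof of (ii) uses two standard facts. The first is the Gaussian Poincaré inequality $\operatorname{Var}\psi(Z)\le E|\operatorname{grad}\psi|^2$. The second is that the eigenvalues of $W$ satisfy, for $t>0$,
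$$\Pr(\sqrt{\ell_1}>\sqrt r+\sqrt n+t)\le e^{-t^2/2},\qquad \Pr(\sqrt{\ell_n}<\sqrt r-\sqrt n-t)\le e^{-t^2/2}; \tag{4.2}$$
see Davidson and Szarek (2001, Theorem II.13).

**Proof of Theorem 4.1 (i).** If $r<3$, then $\chi=0$, so let $r\ge3$. On $\{a>0\}$ we have $\ell_1<T/3$, and hence $\ell_3\ge T/(3n)$. Also $\lambda\le ms\le mT$. Thus $h_3$ is bounded away from zero on this event.

The functions in (4.1) are locally Lipschitz, and we bound their derivatives branch by branch. Put $\mu=m/n$, so that $\sqrt p/n\le\mu$. Since $|\partial_iV|\le2V+2(T/n)\sqrt V$,
$$|\partial_i\log\hat r|\le4+2\sqrt p/n\le6\mu,\qquad |\partial_i\log s|\le7\mu .$$
On the second branch of $\lambda$, we have $\lambda=c(ms-T/n)$ with $T/n\le ms$. On the third, $\ell_n\le gs/4$. In every case $|\partial_i\lambda|\le8\mu ms$. Since $\|K\|\le4/(gs)$,
$$\|P\|\|K\|\le32\mu\gamma .$$
Next, $\partial_id=h_i(1-h_i)-f\,\partial_i\lambda$ and $f\le d\|K\|$, so $|\partial_i\log d|\le33\mu\gamma$. Since $\kappa\ge g$, $d\le m$ and $\hat r\le2m$, we also have $|\partial_i\log\kappa|\le33\mu\gamma^2$. Together with $|\partial_i\chi|\le1$, this gives
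$$\|Q\|\le67\mu\gamma^2d/\kappa .$$
Theorem 3.1 therefore applies.

Let $x=\ell_1/T\ge1/n$. Then $\mu d/\kappa\le\gamma xd$. Also $w\le h_1\le xd$, because $d\ge T/(\ell_1+\lambda)$. Consequently
$$4w+a(-3+6w-4v)+4u^tQu\le(4+3\gamma+128\gamma^2+268\gamma^3)xd\le404\gamma^3xd .$$
On $\{a>0\}$, the braces in (3.2) are thus at least $2\chi d-a(r+n-2d)$. It follows that
$$\Delta\ge E[R/F],\qquad R=\frac{\chi^2d^2}{\kappa^2}\,(2\kappa+2d-r-n). \tag{4.3}$$
Finally, $\kappa\ge m-d$ gives $2\kappa+2d-r-n\ge p-r\ge0$. □

**Proof of Theorem 4.1 (ii).** The assumption bounds $\gamma$ in terms of $\eta$, and $C$ denotes constants depending only on $\eta$. By part (i), we may assume that $k$ is large. In particular, we assume $g\ge2$.

Take $B^tB=I$, so that $G=W$. Rotational invariance of $Z$ gives
$$E[F\mid W]=(1+\theta^t\Sigma^+\theta/r)f .$$
By (4.3) and Jensen's inequality, it is enough to show that
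$$E[R/f]\ge(1-C/k)\Psi . \tag{4.4}$$
Write $\xi\approx\xi'$ if $E\min\{1,|\xi/\xi'-1|\}\le C/k$. This relation is transitive and is preserved by products, quotients and square roots. Extend (2.6) by setting $\lambda_*=0$ and $d_*=n$ for $r\ge m$.

*Step 1: the estimated rank and scale.* Since $T\sim\chi^2_{nr}$, we have $T\approx nr$. By (4.2), $E\ell_1\le C(n+r)$, and so $\chi\approx1$.

The Wishart moments give $EV=r(n^2+n-2)$. The squared gradient of $\sqrt V$ with respect to $Z$ is at most $4\ell_1$, so $\operatorname{Var}\sqrt V\le C(n+r)$. Therefore
$$V\approx rn^2,\qquad \hat r\approx r,\qquad s\approx1 .$$

*Step 2: replacing $\lambda$ by $\lambda_*$.* If $r\le n$, then $\lambda_*\ge c(m-n)\ge g$. For $r\ge n$, the function $(\sqrt r-\sqrt n)^2+\lambda_*$ decreases up to $r=m$, where it equals $g$, and then increases. Taking $t=\sqrt g/4$ in (4.2), we find in both cases that $\ell_n+\lambda_*\ge g/2$ outside an event of probability at most $C/k$.

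Let $\lambda_1=\max\{0,cs(m-\hat r)\}$. Since $|\lambda_1-\lambda_*|\le m|s-1|+|T/n-r|$, Step 1 gives
$$E\min\{1,|\lambda_1-\lambda_*|/g\}\le C/k .$$
Outside a further event of probability at most $C/k$, we have $|\lambda_1-\lambda_*|\le g/8$ and $s\le3/2$. Then $\lambda=\lambda_1$, and
$$\Big|\frac{\ell_i+\lambda}{\ell_i+\lambda_*}-1\Big|\le\frac{2|\lambda_1-\lambda_*|}g\qquad\text{for all }i .$$
Hence $d\approx d_0$ and $f\approx f_0$, where $d_0$ and $f_0$ are computed with the constant $\lambda_*$ in place of $\lambda$.

*Step 3: a constant ridge parameter.* Put $U=r+n-2d_0+\lambda_*-1$. Since $|r-n|+\lambda_*\ge c(m-n)\ge g$, we have $U\ge g/2$. We claim that
$$E[Uf_0]\le Ed_0\le\frac n{n-1}d_*,\qquad d_0\approx d_* . \tag{4.5}$$
For $r\ge m$, this follows from $d_0=n$ and $E\operatorname{tr}W^{-1}=n/(r-n-1)$.

Let $r<m$. The derivation of (3.11) also applies to a constant $\lambda>0$, with $P=0$, and gives
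$$\lambda Ed=E[(r-d)(n-d)-\lambda f]. \tag{4.6}$$
Differentiate this in $\lambda$, using $\partial d/\partial\lambda=-f$ and $\partial f/\partial\lambda\le0$. At $\lambda_*$ the result is $E[Uf_0]\le Ed_0$. Lemma 2.1 supplies the second inequality in (4.5).

By (4.6) and convexity, $\varphi_{\lambda_*}(Ed_0)\le\lambda_*Ef_0\le Ed_0$. Since $\varphi_{\lambda_*}(d_*)=0$ and $\varphi_{\lambda_*}'\le-g$ on $[0,k]$, we get $d_*-Ed_0\le Ed_0/g$. Thus $|Ed_0/d_*-1|\le C/k$.

The squared gradient of $d_0$ is $4\lambda_*^2\operatorname{tr}W(W+\lambda_*I)^{-4}\le4f_0$. Hence
$$\frac{\operatorname{Var}d_0}{d_*^2}\le\frac{4Ef_0}{d_*^2}\le\frac{16}{g\,d_*}=\frac{16\gamma}{nr}\le\frac C{k^2},$$
which completes the proof of (4.5).

*Step 4: conclusion.* Put $\kappa_*=\max\{m-d_*,r-n\}$ and $q_*=2\kappa_*+2d_*-r-n$. Then
$$(\kappa_*,q_*)=\begin{cases}(m-d_*,\ p-r),&r<m,\\(r-n,\ r-n),&r\ge m.\end{cases}$$
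In both cases,
$$\kappa_*,q_*\ge g,\qquad r+n-2d_*+\lambda_*=\kappa_*,\qquad d_*q_*/\kappa_*=\Psi .$$
Since $r$ and $d_*$ are at most $2\gamma g$, Steps 1–3 give
$$\kappa\approx\kappa_*,\qquad U\approx\kappa_*,\qquad 2\kappa+2d-r-n\approx q_* .$$
Therefore $RUf_0/f\approx d_*\Psi$. By the Cauchy–Schwarz inequality and (4.5),
$$E[R/f]\ge\frac{\big(E\sqrt{RUf_0/f}\,\big)^2}{E[Uf_0]}\ge(1-C/k)\Psi .$$
This is (4.4). □

## 5 Extensions and Remarks

Both qualifications in Theorem 2.1 are needed. For $r<n$, an estimator may switch to the known-rank James–Stein rule on the event $\operatorname{rank}S=r$. For $r\ge n$, it may switch when all observations lie in one prescribed $r$-dimensional subspace. These events are null at rank $p$, so minimaxity there is unaffected, while the saving (1.3) can greatly exceed $\Psi+1$. Theorems 2.1 and 2.2 show that such an excess requires a discontinuous estimator. When $r\ge n$, it is also confined to a null set of supports.

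Suppose that the rank is known to be at most $p_0$, where $n<p_0<p$, and that minimaxity is required only at those ranks. Corollary 3.1 then holds with $p_0$ in place of $p$. The constructions use $p$ only as an upper bound on $r$. For the converse, choose a $p_0$-dimensional affine subspace containing the support, and project the estimator orthogonally onto it. This does not change the loss of any parameter supported in that subspace, so Section 2 applies there.

The error in Corollary 3.1 is at most $40$ for $p\ge2n$, but the lower bound is uninformative when $p-n$ is small. The constant in $\chi$ is large and has not been optimized, so Theorem 4.1 is chiefly an existence result. The estimator $\delta_d$ has small explicit constants. Finally, the saving of $\delta^{AD}$ is shown to be optimal only for isotropic covariance matrices, although its minimaxity holds for all covariance matrices.
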